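\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bn}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\overline{\lambda}}

\title{Exact Center-based Clustering of Distributed Data\\ under Noise and Nonsmooth Losses}
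\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armacki, Bajovi\'c, Jakoveti\'c and Kar proved that distributed gradient clustering converges when the loss is smooth and convex, gradients and messages are exact, and the penalty $\rho$ is fixed. The limit solves a relaxed problem, and consensus is guaranteed only in a second limit $\rho\to\infty$, taken over separate runs. We remove all three restrictions. We allow every convex coercive loss of at most quadratic growth, including $K$-medians, together with sampled gradients, random link failures, channel noise and a penalty that grows during the run. Under Robbins--Monro type conditions, the centers of all users converge almost surely, in one run and from any initialization, to a single common limit, and the clusters converge in finite time. For suitable schedules, this limit is an exact fixed point of the clustering problem over the joint data. One center update per round suffices for smooth losses. For nonsmooth losses a growing number suffices, and we show that one does not. We also prove convergence for fixed $\rho$, and give rates for the cost, the disagreement and the centers. The noise needs only second moments, and we assume neither bounded iterates nor a Kurdyka--\L{}ojasiewicz inequality.
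\end{abstract}

\section{Introduction}

Center-based clustering summarizes a dataset by $K$ centers and labels each sample by the center that fits it best. Given samples $y_1,\ldots,y_N\in\R^d$, positive weights $w_r$ and a loss $f$, one solves
\begin{equation}\label{eq:central}
\min_{x(1),\ldots,x(K)\in\R^d,\ C}\ \sum_{k\in[K]}\sum_{r\in C(k)}w_rf(x(k),y_r),
\end{equation}
where $C$ ranges over the partitions of the samples into $K$ possibly empty clusters. The squared Euclidean loss gives $K$-means \cite{lloyd}, and a norm gives $K$-medians. The problem is hard in general, so iterative methods aim for a \emph{fixed point}, at which the clusters are optimal for the centers and the centers are optimal for the clusters.

We consider data that are spread over a peer-to-peer network. For this setting, Armacki, Bajovi\'c, Jakoveti\'c and Kar \cite{source} introduced distributed gradient clustering (DGC), in which every user keeps its own centers and disagreement between neighbours is penalized with a weight $\rho$. Their Theorem~1 states that, for a smooth convex coercive loss and fixed $\rho$, the centers converge to a fixed point of the penalized problem. Their Theorem~2, which further requires the gradient of $f(\cdot,y)$ at $x$ to be a nonnegative multiple of $x-y$, concerns the approach of these fixed points to those of \eqref{eq:central} as $\rho\to\infty$. Neither result makes the users agree within one run. Both exclude $K$-medians and require exact computation and communication. The analysis of an inexact method is posed as future work in \cite{source}, and that of a time-varying penalty $\rho_t\to\infty$ in the follow-up paper \cite{followup}. We treat the two questions together.

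\textbf{Literature review}. DGC extends the penalized $K$-means method of Kar and Swenson \cite{karswenson} and centralized gradient clustering \cite{gradclust}. The paper \cite{followup} studies its initialization and restates the convergence theorem of \cite{source}. Other peer-to-peer methods use multipliers \cite{forero}, coresets \cite{balcan}, or a finite-time quantized averaging protocol inside each Lloyd step \cite{rikos}. For centralized stochastic $K$-means, Tang and Monteleoni \cite{tang} prove an $\mathcal O(1/t)$ rate for the cost on an event of high probability, assuming that no fixed point has a sample tied between two centers.

A second relevant line of work is stochastic approximation. Using separate time scales for consensus and innovation is a known way to handle noisy links \cite{kmr,srivastava}, and for convex objectives it yields almost sure convergence of the iterates \cite{srivastava}. The clustering cost, however, is neither convex nor differentiable. For objectives of this kind, the differential inclusion method \cite{bhs,davis} shows that the values converge and that accumulation points are critical. Zhang, Xiao and Liu \cite{zxl1,zxl2} prove such results for decentralized methods, including methods with compressed messages. They allow more general objectives and more slowly decaying steps than we do, but their conclusion is weaker in two ways. First, it does not give convergence of the iterates, which can fail for nonsmooth objectives even under a Kurdyka--\L{}ojasiewicz (KL) inequality \cite{rios}. Second, a critical point in their sense may split samples between clusters, so it need not be a fixed point. Convergence of the iterates is known for bounded noiseless subgradient sequences with steps of order $1/t$, when the objective is definable in a polynomially bounded o-minimal structure \cite{laisong}. It is also known for a sample-based line search method under the KL inequality and summability conditions on the sampling errors \cite{atenas}. We use no assumption of either type.

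\textbf{Contributions}.
\begin{itemize}
\item For fixed $\rho$, we extend the conclusions of \cite[Theorem 1]{source} to nonsmooth losses and to noisy gradients and links (Theorem~\ref{thm:fixed}).
\item In the same generality, we show that one run with a growing penalty converges to a single consensus fixed point (Theorem~\ref{thm:cons}). This replaces the iterated limit in \cite[Theorem 2]{source} and needs no assumption on the form of the gradient.
\item We show by an example that, for $K$-medians, one center update per round can lead to a limit that is not a fixed point (Proposition~\ref{prop:example}).
\item We give rates in $t$ (Theorem~\ref{thm:rates}). For $K$-means with sampled gradients and failing links, the centers converge at the almost sure rate $\mathcal O(t^{-1/2}\log^3t)$, provided no cluster can be empty at the limit. Ties are allowed.
\end{itemize}

\textbf{Paper organization}. Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:methods} describes the methods. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

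\textbf{Notation}. We write $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, $\otimes$ is the Kronecker product, and $\partial$ is the convex subdifferential in the first argument. As in \cite{source}, $x_i^t(k)$ is center $k$ of user $i$ in round $t$. We abbreviate ``almost surely'' to a.s.

\section{Problem formulation}\label{sec:problem}

There are $m\ge2$ users. User $i$ holds finitely many samples $y_{i,r}$ with weights $w_{i,r}>0$, where $\sum_{i,r}w_{i,r}=1$, and communicates with its neighbours $\mathcal N_i$ in an undirected graph. Let $L$ be the graph Laplacian, let $\lambda_2$ and $\lmax$ be its second smallest and largest eigenvalues, and put $\bL=L\otimes I_{Kd}$.

\begin{assumption}\label{as:graph}
The communication graph is connected, so that $\lambda_2>0$.
\end{assumption}

The vector $\bx\in\R^{Kmd}$ stacks the centers $\bx_i\in\R^{Kd}$ of all users. A clustering $C=(C_1,\ldots,C_m)$ consists of a $K$-partition of each local dataset. Define
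\[
J(\bx,C)=\sum_{i\in[m]}\sum_{k\in[K]}\sum_{r\in C_i(k)}w_{i,r}f(x_i(k),y_{i,r}),\qquad
J_\rho(\bx,C)=\frac1\rho J(\bx,C)+\frac12\langle\bx,\bL\bx\rangle .
\]
Problem \eqref{eq:central} for the joint data is the minimization of $J$ over the \emph{consensus subspace} $\ker\bL=\{\bx:\bx_1=\cdots=\bx_m\}$. The relaxation of \cite{karswenson,source} is the unconstrained minimization of $J_\rho$.

\begin{assumption}\label{as:loss}
For each sample $y$, the function $f(\cdot,y):\R^d\to[0,\infty)$ is convex and coercive. There is a constant $c_f$ such that $\|s\|\le c_f(1+\|x\|)$ for all $x$ and all $s\in\partial f(x,y)$.
\end{assumption}

\noindent\textbf{Example 1}. \emph{Smooth losses}: a Lipschitz gradient grows at most linearly, so every loss admitted in \cite{source} satisfies Assumption~\ref{as:loss}. This includes the $K$-means, Huber, Logistic and Fair losses.

\medskip
\noindent\textbf{Example 2}. \emph{Nonsmooth losses}: Assumption~\ref{as:loss} also holds for $K$-medians in any norm, for $\|x-y\|^p$ with $1\le p<2$, for the insensitive loss $(\|x-y\|-\epsilon)_+$, and for coordinatewise quantile losses. None of these is covered by \cite{source}.

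\section{Proposed family of methods}\label{sec:methods}

We keep the DGC recursion, but allow its three parameters to vary and its updates to be inexact. Fix deterministic step-sizes $\alpha_t>0$, penalties $\rho_t\ge1$ and integers $B_t\ge1$. Starting from any $\bx^0\in\R^{Kmd}$, round $t\ge0$ has two steps.
\begin{enumerate}
\item \emph{Cluster update.} User $i$ assigns each sample $y_{i,r}$ to a cluster $k$ that minimizes $f(x_i^t(k),y_{i,r})$, breaking ties arbitrarily. The result is $C^{t+1}$.
\item \emph{Center update.} Set $\bx^{t,0}=\bx^t$. For $b=0,\ldots,B_t-1$, choose $\bs^{t,b}\in\partial J(\bx^{t,b},C^{t+1})$ and let
\begin{equation}\label{eq:update}
\bx^{t,b+1}=\bx^{t,b}-\alpha_t\Big(\bL\bx^{t,b}+\frac1{\rho_t}\bs^{t,b}+\bxi^{t,b}\Big).
\end{equation}
Then set $\bx^{t+1}=\bx^{t,B_t}$.
\end{enumerate}
Block $i$ of $\bL\bx$ is $\sum_{j\in\mathcal N_i}(\bx_i-\bx_j)$, so each center update needs one exchange between neighbours. In \cite{source}, samples are assigned by a metric that orders the centers in the same way as $f$, which gives the same rule as Step~1. The vector $\bxi^{t,b}$ collects all errors.

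\begin{assumption}\label{as:noise}
There is a filtration $\F_{t,b}$, ordered lexicographically and with $\F_{t,B_t}=\F_{t+1,0}$, such that $\bx^{t,b}$, $C^{t+1}$ and $\bs^{t,b}$ are $\F_{t,b}$-measurable. For deterministic $\kappa,\sigma_t\ge0$,
\[
\E[\bxi^{t,b}\mid\F_{t,b}]=0,\qquad
\E[\|\bxi^{t,b}\|^2\mid\F_{t,b}]\le\kappa\langle\bx^{t,b},\bL\bx^{t,b}\rangle+\sigma_t^2(1+\|\bx^{t,b}\|^2).
\]
\end{assumption}

\noindent\textbf{Example 3}. The following errors satisfy Assumption~\ref{as:noise}, separately or, with larger constants, together.
\begin{itemize}
\item \emph{Sampling.} Users estimate their subgradients without bias from random mini-batches. Then $\kappa=0$ and $\sigma_t=\sigma/\rho_t$ for a constant $\sigma$.
\item \emph{Link failures.} Given the past, each message arrives with probability $p$, and received differences are divided by $p$. Failures may be one-directional and correlated across links. By the Cauchy--Schwarz inequality, we can take $\sigma_t=0$ and $\kappa=2\max_i|\mathcal N_i|(1-p)/p$.
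\item \emph{Channel noise.} Messages carry zero-mean noise of bounded variance, as in dithered quantization. Then $\kappa=0$ and $\sigma_t$ is constant.
\end{itemize}

We study two regimes. In the \emph{fixed regime}, $\rho_t\equiv\rho$. In the \emph{growing regime}, $\rho_t$ varies. The effective step of round $t$ and its error level are
\[
\tau_t=\frac{B_t\alpha_t}{\rho_t},\qquad
e_t=\begin{cases}B_t\alpha_t^2(1+\sigma_t^2)&\text{in the fixed regime},\\ B_t\alpha_t(\rho_t^{-2}+\alpha_t\sigma_t^2)&\text{in the growing regime}.\end{cases}
\]
We write $\Gamma_T=\sum_{t<T}\tau_t$.

\begin{assumption}\label{as:steps}
There is $\bar\alpha<2/(\lmax+\kappa)$ with $\alpha_t\le\bar\alpha$ for all $t$. Moreover, $\sum_t\tau_t=\infty$ and $\sum_t(\tau_t^2+e_t)<\infty$.
\end{assumption}

\begin{remark}
These are summability conditions of the type used for convex problems \cite{srivastava}, that is, for $K=1$. They involve no constant of the loss and no monotonicity. In the growing regime they imply $\sum_t\tau_t/\rho_t<\infty$, so $\rho_t$ is unbounded.
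\end{remark}

Assumptions~\ref{as:graph}--\ref{as:steps} suffice for convergence. The next assumption is used only to show that samples tied at the limit need not be split.

\begin{assumption}\label{as:hard}
At least one of the following holds.
\begin{itemize}
\item[(S)] For each sample $y$, $f(\cdot,y)$ has a $\beta$-Lipschitz gradient. Also, $\alpha_t(\kappa+\rho_t^2\sigma_t^2)\to0$ and $(\rho_t-\rho_{t-1})_+=\mathcal O(\alpha_t)$.
\item[(N)] $e_t=o(\tau_t^2)$.
\end{itemize}
\end{assumption}

\begin{remark}
In the growing regime with constant $\alpha_t$ and $\sigma_t=\mathcal O(1/\rho_t)$, condition (N) only asks that $B_t\to\infty$, however slowly. The same is true in the fixed regime with bounded $\sigma_t$. Table~\ref{tab:schedules} lists schedules for which Assumptions~\ref{as:steps} and~\ref{as:hard} follow by substitution.
\end{remark}

\begin{table}[ht]
\centering
\caption{Valid schedules, with $n=t+3$ and $a\in(1/2,1]$. The errors are those of Example 3.}
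\label{tab:schedules}
\begin{tabular}{cllccc}
\toprule
 & Loss & Errors & $\alpha_t$ & $\rho_t$ & $B_t$\\
\midrule
1 & smooth & none & $\bar\alpha$ & $n^a$ & any constant\\
2 & smooth & sampling, link failures & $\bar\alpha/\log n$ & $n/\log^2n$ & $1$\\
3 & smooth & all & $\bar\alpha n^{-3/4}$ & $n^{1/4}$ & $1$\\
4 & general & sampling, link failures & $\bar\alpha$ & $\sqrt n\log^2n$ & $\lceil\log n\rceil$\\
5 & general & all & $\bar\alpha n^{-2}$ & $n$ & $\lceil n^2\log n\rceil$\\
\midrule
6 & smooth & all & $\bar\alpha n^{-a}$ & fixed & $1$\\
7 & general & all & $\bar\alpha n^{-a}$ & fixed & $\lceil\log n\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}\label{sec:main}

Section~\ref{sec:setup} defines the limit points. Sections~\ref{sec:conv} and~\ref{sec:cons} treat the fixed and the growing regime, and Section~\ref{sec:rates} gives rates.

\subsection{Setting up the analysis}\label{sec:setup}

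To handle both regimes at once, we define a subspace $\Z$ and convex functions $F_C$ on $\R^{Kmd}$ by
\[
(\Z,F_C)=\begin{cases}\big(\R^{Kmd},\ \rho J_\rho(\cdot,C)\big)&\text{in the fixed regime},\\ \big(\ker\bL,\ J(\cdot,C)\big)&\text{in the growing regime}.\end{cases}
\]
Let $\Phi=\min_CF_C$. Let $\Pi$ be the orthogonal projection onto $\Z$, and put $P=I-\Pi$. Thus $P=0$ in the fixed regime, while in the growing regime $P\bx$ is the deviation of the users from their average.

\begin{definition}
The set of optimal clusterings at $\bx$ is $U_\bx=\{C:F_C(\bx)=\Phi(\bx)\}$. These are exactly the clusterings that the cluster update can return at $\bx$.
\end{definition}

\begin{definition}\label{def:fix}
A point $\bx\in\Z$ is a \emph{fixed point} if it minimizes $F_C$ over $\Z$ for some $C\in U_\bx$. It is a \emph{split fixed point} if it minimizes over $\Z$ some convex combination of the functions $F_C$, $C\in U_\bx$. In the growing regime we speak of \emph{(split) consensus fixed points}.
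\end{definition}

\begin{remark}
For smooth losses, our fixed points and consensus fixed points are those of \cite[Definitions 2 and 4]{source}. A consensus fixed point consists of $m$ copies of a fixed point of \eqref{eq:central}, which for $K$-means is a Lloyd point of the joint data. At a split fixed point, the weight of a tied sample may be shared among its best centers. If no sample is tied, the two notions coincide and the point is a local minimizer of $\Phi$ on $\Z$.
\end{remark}

\subsection{Convergence to fixed points}\label{sec:conv}

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:graph}--\ref{as:steps} hold in the fixed regime. For every $\rho\ge1$ and every initialization, the following hold a.s.
\begin{enumerate}
\item The sequence $\bx^t$ converges to a split fixed point $\bx^\star$.
\item The clusters converge in finite time, in the sense that $U_{\bx^t}\subseteq U_{\bx^\star}$ for all large $t$.
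\item If Assumption~\ref{as:hard} also holds, then $\bx^\star$ is a fixed point.
\end{enumerate}
\end{theorem}

\begin{remark}
These are the conclusions of \cite[Theorem 1]{source}, with the same meaning of cluster convergence. In particular, every sample with a unique best center at $\bx^\star$ eventually keeps its label. The price for noise and nonsmoothness is the usual one, namely that $\alpha_t$ vanishes, whereas \cite{source} uses a constant step-size.
\end{remark}

\subsection{Consensus and fixed points}\label{sec:cons}

Our main result shows that a growing penalty leads to a fixed point of the original problem.

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{as:graph}--\ref{as:steps} hold in the growing regime. For every initialization, the following hold a.s.
\begin{enumerate}
\item The sequence $\bx^t$ converges to a split consensus fixed point $\bx^\star$. In particular, the centers of all users have the same limit.
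\item The clusters converge in finite time, in the sense that $U_{\bx^t}\subseteq U_{\bx^\star}$ for all large $t$. From then on, the local clusterings together form a clustering of the joint data that is optimal for the common limit centers.
\item If Assumption~\ref{as:hard} also holds, then $\bx^\star$ is a consensus fixed point.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:cons} strengthens \cite{source} already in the smooth, noiseless setting. By row 1 of Table~\ref{tab:schedules}, it suffices to run DGC with a constant step-size $\alpha<2/\lmax$ and to replace $\rho$ by $(t+3)^a$, for any $a\in(1/2,1]$. The messages and the work per round do not change.
\end{remark}

The next result shows that Assumption~\ref{as:hard} cannot be omitted from either theorem.

\begin{proposition}\label{prop:example}
Let $f(x,y)=\|x-y\|_1$, $d=K=2$ and $m=3$, with any connected graph. There is a dataset with the following property, in both regimes. For every noiseless schedule that satisfies Assumption~\ref{as:steps}, with $B_t\equiv1$ and $\tau_t$ strictly decreasing, there is an initialization from which $\bx^t$ converges to a point that is not a fixed point.
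\end{proposition}

A related phenomenon for stochastic subgradient descent on semialgebraic functions is studied in \cite{lihu}.

\subsection{Convergence rates}\label{sec:rates}

Call a deterministic nondecreasing sequence $\omega_t\ge1$ \emph{admissible} if $\omega_{t+1}/\omega_t=1+o(\tau_t)$ and $\sum_t\omega_t(\tau_t^2+e_t)<\infty$.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{as:graph}--\ref{as:steps} hold, and let $\bx^\star=\lim_t\bx^t$.
\begin{enumerate}
\item A.s., $\sum_t\tau_t|\Phi(\bx^t)-\Phi(\bx^\star)|<\infty$. Hence the $\tau$-weighted average of $|\Phi(\bx^t)-\Phi(\bx^\star)|$ over $t<T$ is $\mathcal O(1/\Gamma_T)$.
\item In the growing regime, put $h_t=\rho_t^{-2}+\alpha_t\sigma_t^2$. If $h_t/h_{t+1}\le1+o(\min\{1,\alpha_tB_t\})$, then $\E\|P\bx^t\|^2=\mathcal O(h_t)$.
\item Let each $f(\cdot,y)$ be strongly convex and let $\omega_t$ be admissible. Then $\|\bx^t-\bx^\star\|^2=\mathcal O(1/\omega_t)$ a.s.\ on the event that $\bigcup_iC_i(k)\ne\emptyset$ for all $C\in U_{\bx^\star}$ and $k\in[K]$.
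\end{enumerate}
\end{theorem}

\begin{remark}
With row 4 of Table~\ref{tab:schedules}, the average cost error is $\mathcal O(T^{-1/2}\log T)$ for every loss. With rows 1, 2 and 4, the root mean square disagreement is $\mathcal O(1/\rho_t)$, the order obtained in \cite{source} for exact fixed points. With row 2 we may take $\omega_t=t/\log^6t$ for large $t$, so part 3 gives the rate $\mathcal O(t^{-1/2}\log^3t)$ for the $K$-means and Logistic losses. The exponent $1/2$ cannot be improved for $\sigma_t=\sigma/\rho_t$, since $K=1$ with Gaussian gradient noise is the problem of estimating a mean. The constants in parts 1 and 3 depend on the sample path.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Distributed gradient clustering converges without smoothness and without exact gradients or messages. With a growing penalty, a single run reaches a fixed point of the clustering problem over the joint data. Our rates are asymptotic, because one step of the proof uses compactness, and explicit finite-time bounds remain open. We also do not know whether sufficiently rich noise can replace the growth of $B_t$ for nonsmooth losses. As in \cite{source}, the results concern fixed points and do not guarantee global optimality.

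\appendix

\section{Introduction}

Appendix~\ref{app:intuition} explains the idea of the argument, and Appendix~\ref{app:proofs} contains the proofs. Besides standard convex analysis, Doob's $L^2$ inequality and the convergence of $L^2$-bounded martingales, we use the Robbins--Siegmund theorem \cite{rs}. It states that if nonnegative adapted sequences satisfy $\E[X_{n+1}\mid\F_n]\le(1+a_n)X_n-Y_n+b_n$ and $\sum_n(a_n+b_n)<\infty$ a.s., then a.s.\ $X_n$ has a finite limit and $\sum_nY_n<\infty$.

\section{Proof intuition}\label{app:intuition}

Near an accumulation point $\bx^\star$, the method only uses functions $F_C$ that agree at $\bx^\star$. By convexity, a negative subgradient then points toward $\bx^\star$, provided the current cost is at least $\Phi(\bx^\star)$. A local argument of this kind completes the proofs in \cite{gradclust,source}, where the cost decreases at every step. With noise or nonsmoothness, the cost can fall below its limit infinitely often, and the centers could drift during those periods.

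The new step is to prove that this undershoot is summable (Lemma~\ref{lm:under}). Just below any given level, the active functions have a common descent direction of uniform steepness (Lemma~\ref{lm:level}). An undershoot of size $D$ therefore grows by a fixed factor in time proportional to $D$, unless a squared error of order $D^2$ intervenes. The undershoot tends to zero, so such errors must keep intervening, and their total is finite. The argument needs a descent estimate that holds uniformly over all scales, which is Lemma~\ref{lm:descent}.

\section{Missing proofs}\label{app:proofs}

Assumptions~\ref{as:graph}--\ref{as:steps} hold throughout, and $c$ denotes deterministic constants that may change from line to line. We fix an admissible sequence $\omega_t$. The choice $\omega_t\equiv1$ suffices for everything except part 3 of Theorem~\ref{thm:rates}.

\subsection{Stability and disagreement}

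\begin{lemma}\label{lm:stable}
We have $\sup_{t,b}\E\|\bx^{t,b}\|^2<\infty$. A.s., $\sup_{t,b}\|\bx^{t,b}\|<\infty$ and $\max_b\|P\bx^{t,b}\|\to0$.
\end{lemma}

\begin{proof}
Write one step of \eqref{eq:update} as $\bx\mapsto\bx^+$, drop the indices, and put $\bar e=e_t/B_t$. The sum of $\bar e$ over all steps is finite.

By coercivity, there is $R_0$ such that $f(x,y)\ge f(0,y)$ for all samples $y$ and all $\|x\|\ge R_0$. For such $x$, every $s\in\partial f(x,y)$ satisfies $\langle s,x\rangle\ge0$. The function $\psi(x)=(\|x\|-R_0)_+^2$ is convex, with $2$-Lipschitz gradient $2(1-R_0/\|x\|)_+x$. Let $V(\bx)=\sum_{i,k}\psi(x_i(k))$. Then $\|\bx\|^2\le c(1+V(\bx))$ and $\langle\nabla V(\bx),\bs\rangle\ge0$. Also,
\[
\langle\nabla V(\bx),\bL\bx\rangle=\sum_{\text{edges }\{i,j\}}\sum_k\big\langle\nabla\psi(x_i(k))-\nabla\psi(x_j(k)),\,x_i(k)-x_j(k)\big\rangle\ge0 .
\]
Smoothness of $V$ and Assumptions~\ref{as:loss} and~\ref{as:noise} now give
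\begin{equation}\label{eq:V}
\E[V(\bx^+)\mid\F]\le V(\bx)+c\alpha^2\langle\bx,\bL\bx\rangle+c\alpha^2(\rho^{-2}+\sigma^2)(1+\|\bx\|^2).
\end{equation}
In the fixed regime the right side is at most $V+c\bar e(1+V)$. Taking expectations gives the moment bound, and the Robbins--Siegmund theorem gives a.s.\ boundedness.

In the growing regime, $P\bx^+=(I-\alpha\bL)P\bx-(\alpha/\rho)P\bs-\alpha P\bxi$. We have
\[
\|(I-\alpha\bL)P\bx\|^2\le\|P\bx\|^2-\alpha(2-\alpha\lmax)\langle\bx,\bL\bx\rangle,\qquad
\lambda_2\|P\bx\|^2\le\langle\bx,\bL\bx\rangle\le\lmax\|P\bx\|^2 .
\]
Let $\nu=\lambda_2(2-\bar\alpha(\lmax+\kappa))/2$, so that $0<\nu\alpha\le1/2$. The cross term with $\bs$ is at most $2(\alpha/\rho)\|P\bx\|\|\bs\|\le\nu\alpha\|P\bx\|^2+\alpha\|\bs\|^2/(\nu\rho^2)$. Hence
\begin{equation}\label{eq:P}
\E[\|P\bx^+\|^2\mid\F]\le(1-\nu\alpha)\|P\bx\|^2+c\bar e(1+\|\bx\|^2).
\end{equation}
The middle term of \eqref{eq:V} is at most $c_1\alpha\|P\bx\|^2$ for some constant $c_1$. So $W=V+(c_1/\nu)\|P\bx\|^2$ satisfies $\E[W^+\mid\F]\le W+c\bar e(1+W)$, and both bounds follow as before. Finally, the Robbins--Siegmund theorem applied to \eqref{eq:P} shows that, a.s., $\|P\bx^{t,b}\|^2$ converges and $\sum_{t,b}\alpha_t\|P\bx^{t,b}\|^2<\infty$. The limit is zero, because $\sum_tB_t\alpha_t\ge\sum_t\tau_t=\infty$.
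\end{proof}

We measure the errors within round $t$ by
\[
\zeta_t=\max_{1\le b\le B_t}\Big\|\alpha_t\sum_{j<b}\bxi^{t,j}\Big\|,\qquad
\Delta_t=\|P\bx^t\|+\frac1{B_t}\sum_{b<B_t}\|P\bx^{t,b}\|+\zeta_t,\qquad Q_t=\E\|P\bx^t\|^2 .
\]

\begin{lemma}\label{lm:errors}
We have $\sum_t\omega_t(\E\zeta_t^2+\tau_t\E\Delta_t+\alpha_tQ_t)<\infty$. A.s., $\Delta_t\to0$ and $\sup_t\omega_t\|P\bx^t\|^2<\infty$. Under (N), we also have $B_t\to\infty$ and $\sum_{t<T}\E\Delta_t=o(\Gamma_T)$.
\end{lemma}

\begin{proof}
In the fixed regime $\Delta_t=\zeta_t$, and Doob's inequality and Lemma~\ref{lm:stable} give $\E\zeta_t^2\le ce_t$. All claims then follow from $2\tau_t\sqrt{e_t}\le\tau_t^2+e_t$ and $e_t/\tau_t^2\ge1/B_t$.

In the growing regime, put $\mu_t=\min\{1,\alpha_tB_t\}$ and $\nu'=1-\exp(-\nu)$. Then $(1-\nu\alpha_t)^{B_t}\le1-\nu'\mu_t$ and $\alpha_t\le c\mu_t$. Iterating \eqref{eq:P} within a round gives
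\begin{gather}
\E\|P\bx^{t,b}\|^2\le Q_t+ce_t,\qquad \nu\alpha_t\sum_{b<B_t}\E\|P\bx^{t,b}\|^2\le Q_t+ce_t,\label{eq:within}\\
\E[\|P\bx^{t+1}\|^2\mid\F_{t,0}]\le(1-\nu'\mu_t)\|P\bx^t\|^2+X_t,\label{eq:round}
\end{gather}
where $X_t\ge0$ is $\F_{t,0}$-measurable and $\E X_t\le ce_t$. By \eqref{eq:within} and Doob's inequality,
\[
\E\zeta_t^2\le c(\alpha_tQ_t+e_t),\qquad \E\Delta_t\le c\big(\sqrt{Q_t}+\sqrt{e_t}\big).
\]
For large $t$ we have $\tau_t\le\mu_t$, and hence $\omega_{t+1}(1-\nu'\mu_t)\le\omega_t(1-\nu'\mu_t/2)$. Multiply \eqref{eq:round} by $\omega_{t+1}$. The Robbins--Siegmund theorem shows that $\omega_t\|P\bx^t\|^2$ is a.s.\ bounded, and taking expectations gives $\sum_t\omega_t\mu_tQ_t<\infty$. Since
\[
2\tau_t\sqrt{Q_t}\le\mu_tQ_t+\tau_t^2/\mu_t\le\mu_tQ_t+\tau_t^2+e_t,
\]
the series in the statement converges. In particular $\zeta_t\to0$ a.s., and Lemma~\ref{lm:stable} gives $\Delta_t\to0$.

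Under (N), the bound $e_t/\tau_t^2\ge1/(\alpha_tB_t)$ shows that $B_t\to\infty$ and that $\mu_t=1$ for large $t$. Then \eqref{eq:round} gives $\sqrt{Q_{t+1}}\le\sqrt{1-\nu'}\sqrt{Q_t}+c\sqrt{e_t}$. Therefore $\sum_{t<T}\E\Delta_t\le c+c\sum_{t<T}\sqrt{e_t}=o(\Gamma_T)$.
\end{proof}

\subsection{Descent estimates}

This subsection is deterministic. It applies to any finite family of convex functions $F_C:\Z\to\R$, with $\Phi=\min_CF_C$. Fix $R>0$, and let $M\ge1$ be a Lipschitz constant for all $F_C$ on the ball of radius $R+1$ about the origin.

\begin{definition}
A \emph{segment} is a sequence $\bz^0,\ldots,\bz^n\in\Z$ with $n\ge1$ and $\|\bz^t\|\le R$, together with numbers $\tau_t>0$, $\eps_t\ge0$, indices $C^{t+1}$, and vectors $\bg^t,\bn^t\in\Z$ with $\|\bg^t\|\le M$, such that for $t<n$
\begin{align}
\bz^{t+1}&=\bz^t-\tau_t\bg^t+\bn^t,\label{eq:s1}\\
F_{C^{t+1}}(\bz^t)&\le\Phi(\bz^t)+\eps_t,\label{eq:s2}\\
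F_{C^{t+1}}(\bw)&\ge F_{C^{t+1}}(\bz^t)+\langle\bg^t,\bw-\bz^t\rangle-\eps_t\quad\text{for all }\bw\in\Z.\label{eq:s3}
\end{align}
Its \emph{length} and \emph{error} are
\[
\ell=\sum_{t<n}\tau_t,\qquad E=\sum_{t<n}(\tau_t^2+\tau_t\eps_t)+\max_{j\le n}\Big\|\sum_{t<j}\bn^t\Big\|^2 .
\]
\end{definition}

Every segment satisfies
\begin{equation}\label{eq:move}
\tau_t\le\sqrt E,\qquad\|\bz^t-\bz^0\|\le M\ell+\sqrt E .
\end{equation}
The next proof uses the limiting argument of \cite{bhs,davis} and the chain rule for convex functions \cite{brezis}. We rescale the functions as well as the trajectory, so that $\delta$ does not depend on $\ell$.

\begin{lemma}\label{lm:descent}
For each $\theta>0$ there is $\delta>0$ such that every segment with $\ell\le1$ and $E\le\delta\ell^2$ satisfies
\begin{equation}\label{eq:descent}
\Phi(\bz^n)\le\Phi(\bz^0)-\frac{\|\bz^n-\bz^0\|^2}{\ell}+\theta\ell .
\end{equation}
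\end{lemma}

\begin{proof}
Otherwise, there are segments indexed by $j$ that violate \eqref{eq:descent}, with $\ell\le1$ and $E/\ell^2\to0$ as $j\to\infty$.

\emph{Rescaling.} In the $j$-th segment, for $s\in[0,1)$ let $t(s)$ be the index $t$ with $\sum_{r<t}\tau_r\le s\ell<\sum_{r\le t}\tau_r$. Define
\begin{gather*}
\bg_j(s)=\bg^{t(s)},\qquad\hat\eps_j(s)=\eps_{t(s)}/\ell,\qquad\chi_{C,j}(s)=1\{C^{t(s)+1}=C\},\\
\bp_j(s)=-\int_0^s\bg_j,\qquad\hat\bp_j(s)=\frac{\bz^{t(s)}-\bz^0}{\ell},\qquad\phi_{C,j}(\bw)=\frac{F_C(\bz^0+\ell\bw)-\Phi(\bz^0)}{\ell},
\end{gather*}
and put $\hat\bp_j(1)=(\bz^n-\bz^0)/\ell$ and $\phi_j=\min_C\phi_{C,j}$. Then $\int_0^1\hat\eps_j\le E/\ell^2\to0$ and $\sup_s\|\hat\bp_j-\bp_j\|\le(M+1)\sqrt E/\ell\to0$. For every $C$ and $\bw$, inequalities \eqref{eq:s2} and \eqref{eq:s3} give
\begin{align}
\chi_{C,j}\,[\phi_{C,j}(\hat\bp_j)-\phi_j(\hat\bp_j)]&\le\hat\eps_j,\label{eq:r2}\\
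\chi_{C,j}\,[\phi_{C,j}(\bw)-\phi_{C,j}(\hat\bp_j)]&\ge\langle\chi_{C,j}\bg_j,\bw-\hat\bp_j\rangle-\hat\eps_j.\label{eq:r3}
\end{align}

\emph{Passing to the limit.} The curves $\bp_j$ are $M$-Lipschitz. Since $\ell\le1$ and $\|\bz^0\|\le R$, the functions $\phi_{C,j}$ are Lipschitz on each bounded set, uniformly in $j$. Also $\phi_j(0)=0$. By the Arzel\`a--Ascoli theorem and weak compactness, we may pass to a subsequence along which:
\begin{itemize}
\item $\bp_j\to\bp$ uniformly, where $\bp$ is Lipschitz and $\bp(0)=0$;
\item $\phi_{C,j}\to\phi_C$ locally uniformly for $C$ in a nonempty set $S$, and $\phi_{C,j}\to\infty$ locally uniformly for $C\notin S$;
\item $\chi_{C,j}\rightharpoonup\chi_C\ge0$ and $\chi_{C,j}\bg_j\rightharpoonup\bq_C$ weakly in $L^2[0,1]$.
\end{itemize}
The functions $\phi_C$ are locally Lipschitz, and $\phi_j\to\phi=\min_{C\in S}\phi_C$ locally uniformly. For $C\notin S$, \eqref{eq:r2} forces $\int\chi_{C,j}\to0$, so $\bq_C=0$. Hence $\bp'=-\sum_{C\in S}\bq_C$ almost everywhere. For $C\in S$, integrate \eqref{eq:r2} and \eqref{eq:r3} over measurable sets and let $j\to\infty$. In each product one factor converges weakly and the other uniformly. Thus, for almost every $s$,
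\begin{equation}\label{eq:limit}
\chi_C\,[\phi_C(\bp)-\phi(\bp)]=0,\qquad\chi_C\,[\phi_C(\bw)-\phi_C(\bp)]\ge\langle\bq_C,\bw-\bp\rangle .
\end{equation}
This holds first for $\bw$ in a countable dense set, and then for all $\bw$ by continuity.

\emph{The chain rule.} Take such an $s\in(0,1)$ at which $\bp$, $\phi\circ\bp$ and all $\phi_C\circ\bp$ are differentiable. Substituting $\bw=\bp(s\pm h)$ in \eqref{eq:limit}, dividing by $h$ and letting $h\downarrow0$ gives $\chi_C(\phi_C\circ\bp)'=\langle\bq_C,\bp'\rangle$. If $\chi_C(s)>0$, the nonnegative function $(\phi_C-\phi)\circ\bp$ vanishes at $s$, so its derivative is zero there. Since $\sum_{C\in S}\chi_C=1$, summing over $C$ gives $(\phi\circ\bp)'=-\|\bp'\|^2$ almost everywhere. Therefore
\[
\phi(\bp(1))=-\int_0^1\|\bp'\|^2\le-\|\bp(1)\|^2 .
\]
But the failure of \eqref{eq:descent} gives $\phi(\bp(1))\ge-\|\bp(1)\|^2+\theta$ in the limit, a contradiction.
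\end{proof}

\begin{lemma}\label{lm:level}
For each $v\in\R$ there are $D_0,\theta>0$ and $\delta\in(0,1/4]$ with the following property. If a segment has $D:=v-\Phi(\bz^0)\in(0,D_0]$, $\ell\le D/(8M^2)$ and $E\le\delta\ell^2$, then $\Phi(\bz^n)\le\Phi(\bz^0)-\theta\ell$.
\end{lemma}

\begin{proof}
Consider the nonempty index sets $S$ with $\inf_\Z\max_{C\in S}F_C<v$. If there are none, the claim is vacuous. There are finitely many, so we can choose $D_0\in(0,1]$ and points $\bw_S\in\Z$ with $\max_{C\in S}F_C(\bw_S)\le v-3D_0$ for all of them. Let $R'=R+\max_S\|\bw_S\|$.

Given a segment as in the statement, $S=\{C:F_C(\bz^0)<v\}$ is one of these sets. By \eqref{eq:move}, $\|\bz^t-\bz^0\|\le2M\ell$, so each $F_C$ stays within $2M^2\ell\le D/4$ of its initial value. If $C^{t+1}\notin S$, then \eqref{eq:s2} gives $\eps_t\ge D/2\ge\ell$. Such steps therefore have total length at most $E/\ell\le\delta\ell$. If $C^{t+1}\in S$, then \eqref{eq:s3} gives
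\[
\langle\bg^t,\bz^0-\bw_S\rangle\ge\langle\bg^t,\bz^t-\bw_S\rangle-\tfrac D4\ge\big(v-\tfrac{5D}4\big)-(v-3D_0)-\eps_t-\tfrac D4\ge D_0-\eps_t .
\]
Summing \eqref{eq:s1} and using $\ell\le1$, we get for small enough $\delta$
\[
\langle\bz^0-\bz^n,\bz^0-\bw_S\rangle\ge\big[(1-\delta)D_0-\delta-\delta MR'-\sqrt\delta R'\big]\ell\ge D_0\ell/2 .
\]
Hence $\|\bz^n-\bz^0\|\ge D_0\ell/(2R')$. Now apply Lemma~\ref{lm:descent} with $\theta=D_0^2/(8R'^2)$, decreasing $\delta$ if necessary.
\end{proof}

\subsection{Proofs from Sections~\ref{sec:conv} and~\ref{sec:cons}}

We first show that the projected iterates $\bz^t=\Pi\bx^t$ and $\bz^{t,b}=\Pi\bx^{t,b}$ form segments. Put $\gamma_t=\alpha_t/\rho_t$. Let $\bu^{t,b}=\bs^{t,b}+\rho\bL\bx^{t,b}$ in the fixed regime and $\bu^{t,b}=\bs^{t,b}$ in the growing regime, where $\Pi\bL=0$. In both regimes $\bu^{t,b}\in\partial F_{C^{t+1}}(\bx^{t,b})$ and
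\[
\bz^{t,b+1}=\bz^{t,b}-\gamma_t\Pi\bu^{t,b}-\alpha_t\Pi\bxi^{t,b}.
\]
So \eqref{eq:s1} holds with
\[
\bg^t=\frac1{B_t}\sum_{b<B_t}\Pi\bu^{t,b},\qquad\bn^t=-\alpha_t\sum_{b<B_t}\Pi\bxi^{t,b}.
\]
The vectors $\bn^t$ are martingale differences for $(\F_{t,0})_t$, and $\|\bn^t\|\le\zeta_t$.

By Lemma~\ref{lm:stable}, almost every sample path has a bound $R$ on all $\|\bx^{t,b}\|$. Let $M\ge1$ be a Lipschitz constant for all $F_C$ on the ball of radius $R+1$ in $\R^{Kmd}$. Then $\|\bu^{t,b}\|\le M$. For $C=C^{t+1}$ and $\bw,\bz\in\Z$ with $\|\bz\|\le R$, the subgradient inequality gives
\begin{equation}\label{eq:transfer}
F_C(\bw)\ge F_C(\bz)+\langle\Pi\bu^{t,b},\bw-\bz\rangle-2M\|\bx^{t,b}-\bz\| .
\end{equation}
Since $C\in U_{\bx^t}$, we also have
\begin{equation}\label{eq:assign}
F_C(\bz^t)\le\Phi(\bz^t)+2M\|P\bx^t\|\le\Phi(\bz^t)+2M\Delta_t .
\end{equation}
Take $\bz=\bz^t$ in \eqref{eq:transfer}, use $\|\bx^{t,b}-\bz^t\|\le\|P\bx^{t,b}\|+M\tau_t+\zeta_t$, and average over $b$. This shows that every finite piece of $(\bz^t)_t$ is a segment, with $\eps_t=2M(M\tau_t+\Delta_t)$. By Lemma~\ref{lm:errors}, a.s.
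\begin{equation}\label{eq:budget}
\eps_t\to0,\qquad\sum_t\omega_t(\tau_t^2+\tau_t\eps_t+\|\bn^t\|^2)<\infty,\qquad\sum_t\bn^t\ \text{ and }\ \sum_t\langle\bn^t,\bz^t\rangle\ \text{ converge}.
\end{equation}
For the last series, note that $\sum_t\langle\bn^t,\bz^t\rangle1\{\|\bz^t\|\le j\}$ is an $L^2$-bounded martingale for each integer $j$.

We record two consequences. First, the error of a piece that starts at time $t$ tends to zero as $t\to\infty$, uniformly in its end point. Second, by \eqref{eq:s2} and continuity, for each $\bz^\star\in\Z$ there are $r>0$ and $t_0$ such that
\begin{equation}\label{eq:active}
t\ge t_0,\quad\|\bz^t-\bz^\star\|\le r\qquad\Longrightarrow\qquad C^{t+1}\in U_{\bz^\star}.
\end{equation}

\begin{lemma}\label{lm:value}
A.s., $\Phi(\bz^t)$ has a limit $v^\star$, and each accumulation point $\bz^\star$ of $(\bz^t)_t$ minimizes $\max_{C\in U_{\bz^\star}}F_C$ over $\Z$. In particular, $v^\star$ lies in the finite deterministic set $\mathcal V=\{\inf_\Z\max_{C\in S}F_C:S\ne\emptyset\}$.
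\end{lemma}

\begin{proof}
Let $v=\limsup_t\Phi(\bz^t)$, and take $D_0$ and $\delta$ from Lemma~\ref{lm:level}. If $\Phi(\bz^t)$ does not converge, choose $D\in(0,D_0/2]$ with $\liminf_t\Phi(\bz^t)<v-2D$. Starting at a late time with $\Phi(\bz^t)<v-2D$, cut the sequence into consecutive segments with lengths between $D/(16M^2)$ and $D/(8M^2)$. If the start is late enough, all of them have $E\le\delta\ell^2$, so $\Phi$ stays within $D/4$ of its initial value along each. A segment that starts below $v-2D$ ends below $v-D$. A segment that starts in $[v-2D,v-D]$ ends lower than it starts, by Lemma~\ref{lm:level}. By induction, $\Phi(\bz^t)\le v-3D/4$ from then on, which contradicts the definition of $v$.

Now let $\bz^\star$ be an accumulation point, so that $\Phi(\bz^\star)=v^\star$. Suppose that some $\bw\in\Z$ and $a>0$ satisfy $F_C(\bw)\le v^\star-3a$ for all $C\in U_{\bz^\star}$. Take $r\le\min\{1,a/M\}$ in \eqref{eq:active}. For large $t$ with $\|\bz^t-\bz^\star\|\le r$, \eqref{eq:s3} gives
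\[
\langle\bg^t,\bz^\star-\bw\rangle\ge\Phi(\bz^t)-v^\star+3a-\eps_t-Mr\ge a .
\]
Consider later and later segments that start within $r/2$ of $\bz^\star$, with lengths tending to $\ell_0=r/(4M)$. By \eqref{eq:move} they eventually stay within $r$ of $\bz^\star$, so the distance between their end points is at least $a\ell_0/\|\bz^\star-\bw\|-o(1)$. However, their errors tend to zero and $\Phi(\bz^t)$ converges. Lemma~\ref{lm:descent}, with $\theta$ arbitrarily small, then shows that this distance tends to zero. This is a contradiction.
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{lm:under}
A.s., $\sum_t\omega_t\tau_t\,(v^\star-\Phi(\bz^t))_+<\infty$.
\end{lemma}

\begin{proof}
Fix a deterministic $v\in\mathcal V$ and an integer $j\ge1$, and put $D_t=(v-\Phi(\bz^t))_+$. Define finite stopping times by $a_0=0$ and
\[
a_{n+1}=\min\Big\{a>a_n:\sum_{a_n\le t<a}\tau_t\ge D_{a_n}/j\Big\}.
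\]
Let $\ell_n$ and $E_n$ be the length and error of the segment from $a_n$ to $a_{n+1}$. By minimality and \eqref{eq:move},
\begin{equation}\label{eq:length}
D_{a_n}/j\le\ell_n\le D_{a_n}/j+\sqrt{E_n}.
\end{equation}
The variable $\sqrt{\omega_{a_n}}\,1\{a_n\le t<a_{n+1}\}$ is $\F_{t,0}$-measurable. We apply Doob's inequality for each $n$ and use that $\omega_t$ is nondecreasing, to get
\[
\sum_n\E\Big[\omega_{a_n}\max_{a_n<a\le a_{n+1}}\Big\|\sum_{a_n\le t<a}\bn^t\Big\|^2\Big]\le4\sum_t\omega_t\E\|\bn^t\|^2<\infty .
\]
Together with \eqref{eq:budget}, this gives $\sum_n\omega_{a_n}E_n<\infty$ a.s. There are countably many pairs $(v,j)$, so a.s.\ this holds for all of them at once. We may therefore fix a sample path and choose $v=v^\star$ and $j\ge16M^2$. Then $D_t\to0$.

Take $D_0,\theta,\delta$ from Lemma~\ref{lm:level} for the level $v^\star$, and consider only $n$ so large that $D_{a_n}$ does not exceed the threshold in that lemma. Call $n$ \emph{good} if $E_n\le\delta\ell_n^2$, and \emph{bad} otherwise. For good $n$, \eqref{eq:length} and $\delta\le1/4$ give $0<\ell_n\le2D_{a_n}/j\le D_{a_n}/(8M^2)$. So Lemma~\ref{lm:level} applies, and
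\[
D_{a_{n+1}}\ge D_{a_n}+\theta\ell_n\ge(1+\theta/j)D_{a_n}>0 .
\]
Since $D_t\to0$, every run of good indices is followed by a bad index $n'$. For $n$ in that run,
\[
\omega_{a_n}D_{a_n}^2\le(1+\theta/j)^{-2(n'-n)}\,\omega_{a_{n'}}D_{a_{n'}}^2,\qquad D_{a_{n'}}^2\le j^2\ell_{n'}^2\le j^2E_{n'}/\delta .
\]
The second bound holds for every bad index. Summing the geometric series gives $\sum_n\omega_{a_n}D_{a_n}^2<\infty$. By \eqref{eq:length}, also $\sum_n\omega_{a_n}\ell_n^2<\infty$.

For $a_n\le t<a_{n+1}$, we have $D_t\le D_{a_n}+M^2\ell_n+M\sqrt{E_n}$ by \eqref{eq:move}, and $\omega_t\le\exp(c\ell_n)\omega_{a_n}$ by admissibility. Hence
\[
\sum_t\omega_t\tau_tD_t\le\sum_n\exp(c\ell_n)\,\omega_{a_n}\ell_n\big(D_{a_n}+M^2\ell_n+M\sqrt{E_n}\big),
\]
which is finite by the Cauchy--Schwarz inequality.
\end{proof}

From now on, $D_t=(v^\star-\Phi(\bz^t))_+$.

\begin{lemma}\label{lm:point}
A.s., $\bz^t$ converges to a split fixed point $\bz^\star$, and $\sum_t\tau_t|\Phi(\bz^t)-v^\star|<\infty$.
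\end{lemma}

\begin{proof}
Let $\bz^\star$ be an accumulation point, and take $r$ and $t_0$ from \eqref{eq:active}. If $t\ge t_0$ and $\|\bz^t-\bz^\star\|\le r$, then $F_{C^{t+1}}(\bz^\star)=v^\star$, and \eqref{eq:s3} gives
\[
\langle\bg^t,\bz^t-\bz^\star\rangle\ge\Phi(\bz^t)-v^\star-\eps_t=|\Phi(\bz^t)-v^\star|-2D_t-\eps_t .
\]
For these $t$, expanding the square in \eqref{eq:s1} yields
\begin{equation}\label{eq:fejer}
\|\bz^{t+1}-\bz^\star\|^2\le\|\bz^t-\bz^\star\|^2-2\tau_t|\Phi(\bz^t)-v^\star|+\pi_t,
\end{equation}
where
\[
\pi_t=4\tau_tD_t+2\tau_t\eps_t+\|\bn^t-\tau_t\bg^t\|^2+2\langle\bn^t,\bz^t\rangle-2\langle\bn^t,\bz^\star\rangle .
\]
The series $\sum_t\pi_t$ converges by \eqref{eq:budget} and Lemma~\ref{lm:under}. This is a pathwise statement, so it does not matter that $\bz^\star$ is random.

Given $r'\in(0,r]$, choose $t_1\ge t_0$ such that $\|\bz^{t_1}-\bz^\star\|^2\le r'^2/2$ and $\sum_{t=t_1}^T\pi_t\le r'^2/2$ for all $T\ge t_1$. Induction using \eqref{eq:fejer} gives $\|\bz^t-\bz^\star\|\le r'$ for all $t\ge t_1$. Thus $\bz^t\to\bz^\star$, and summing \eqref{eq:fejer} proves the second claim.

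Finally, $\bz^\star$ minimizes $\max_{C\in U_{\bz^\star}}F_C$ on $\Z$ by Lemma~\ref{lm:value}. By the formula for the subdifferential of a maximum, zero is a convex combination of subgradients of the functions $F_C|_\Z$, $C\in U_{\bz^\star}$, at $\bz^\star$. So $\bz^\star$ is a split fixed point.
\end{proof}

It remains to show that the limit is a fixed point under Assumption~\ref{as:hard}.

\begin{lemma}\label{lm:smooth}
Under (S), $\bz^\star$ is a.s.\ a fixed point.
\end{lemma}

\begin{proof}
Let $\Psi_t=\rho_tJ_{\rho_t}(\cdot,C^{t+1})\ge0$. Its gradient is $(\beta+\rho_t\lmax)$-Lipschitz, and a step of \eqref{eq:update} reads $\bx^+=\bx-\gamma_t\nabla\Psi_t(\bx)-\alpha_t\bxi$. Since $\gamma_t\le\tau_t\to0$ and $\bar\alpha\lmax<2$, there is $\theta>0$ with $\gamma_t(\beta+\rho_t\lmax)\le2-4\theta$ for large $t$. For these $t$,
\[
\E[\Psi_t(\bx^+)\mid\F]\le\Psi_t(\bx)-2\theta\gamma_t\|\nabla\Psi_t(\bx)\|^2+c\gamma_t\alpha_t\rho_t^2\big(\kappa\langle\bx,\bL\bx\rangle+\sigma_t^2(1+\|\bx\|^2)\big).
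\]
Because $\rho_t\bL\bx=\nabla\Psi_t(\bx)-\nabla J(\bx,C^{t+1})$, we have
\[
\rho_t^2\langle\bx,\bL\bx\rangle\le\|\rho_t\bL\bx\|^2/\lambda_2\le c\big(\|\nabla\Psi_t(\bx)\|^2+1+\|\bx\|^2\big).
\]
Now use $\alpha_t(\kappa+\rho_t^2\sigma_t^2)\to0$ and Lemma~\ref{lm:stable}, and sum over the round. For large $t$,
\[
\E\Psi_t(\bx^{t+1})\le\E\Psi_t(\bx^t)-\theta\gamma_t\sum_{b<B_t}\E\|\nabla\Psi_t(\bx^{t,b})\|^2+o(\tau_t)\le\E\Psi_t(\bx^t)-\theta\tau_t\E\|\bg^t\|^2+o(\tau_t).
\]
The last step is Jensen's inequality, as $\bg^t$ is the average of the vectors $\Pi\nabla\Psi_t(\bx^{t,b})$.

The cluster update does not increase $J$, and $(\rho_{t+1}-\rho_t)_+\le c\alpha_{t+1}$. Hence $\E\Psi_{t+1}(\bx^{t+1})\le\E\Psi_t(\bx^{t+1})+c\alpha_{t+1}Q_{t+1}$. The last term is absent in the fixed regime, and is summable by Lemma~\ref{lm:errors} in the growing regime. Summing over rounds gives $\sum_{t<T}\tau_t\E\|\bg^t\|^2=o(\Gamma_T)$, so $\liminf_t\E\|\bg^t\|^2=0$. By Fatou's lemma, a.s.\ there is a subsequence along which $\bg^t\to0$. Along a further subsequence, $C^{t+1}$ equals a constant $C\in U_{\bz^\star}$. Taking the limit in \eqref{eq:s3} gives $F_C(\bw)\ge F_C(\bz^\star)$ for all $\bw\in\Z$.
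\end{proof}

\begin{lemma}\label{lm:nonsmooth}
Under (N), $\bz^\star$ is a.s.\ a fixed point.
\end{lemma}

\begin{proof}
By \eqref{eq:transfer} with $\bz=\bz^{t,b}$, the inner iterates $\bz^{t,0},\ldots,\bz^{t,B_t}$ form a segment for the family consisting of the single function $F_{C^{t+1}}$. Its length is $\tau_t$, and its error $E'_t$ satisfies
\[
\|\bn^t\|^2\le E'_t\le\tau_t^2/B_t+2M\tau_t\Delta_t+\Delta_t^2 .
\]
By Lemma~\ref{lm:errors} and Fatou's lemma, $\liminf_T\Gamma_T^{-1}\sum_{t<T}\Delta_t=0$ a.s. Since $B_t\to\infty$ and $\sum_{t<T}\sqrt{\tau_t\Delta_t}\le(\Gamma_T\sum_{t<T}\Delta_t)^{1/2}$, it follows that a.s.
\begin{equation}\label{eq:small}
\liminf_{T\to\infty}\frac1{\Gamma_T}\sum_{t<T}\big(\Delta_t+\sqrt{E'_t}\big)=0 .
\end{equation}

Fix such a path, and suppose that $\bz^\star$ is not a fixed point. Then there are $a>0$ and points $\bw_C\in\Z$ with $F_C(\bw_C)\le v^\star-2a$ for each $C\in U_{\bz^\star}$. Let $R'=R+\max_C\|\bw_C\|$. For large $t$, we have $\tau_t\le1$ and $C=C^{t+1}\in U_{\bz^\star}$, and \eqref{eq:s3} gives $\langle\bg^t,\bz^t-\bw_C\rangle\ge a$. Thus $\|\bg^t\|\ge a/R'$ and
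\[
\|\bz^{t+1}-\bz^t\|\ge a\tau_t/R'-\sqrt{E'_t}.
\]
Let $\theta=a^2/(8R'^2)$. Choose $\delta\le a^2/(4R'^2)$ such that Lemma~\ref{lm:descent} holds with this $\theta$ for each single-function family. If $E'_t\le\delta\tau_t^2$, that lemma gives $F_C(\bz^{t+1})\le F_C(\bz^t)-\theta\tau_t$. Otherwise $\tau_t<\sqrt{E'_t/\delta}$, and \eqref{eq:move} gives
\[
F_C(\bz^{t+1})\le F_C(\bz^t)-\theta\tau_t+A\sqrt{E'_t},\qquad A=M+(M^2+\theta)/\sqrt\delta .
\]
In both cases, \eqref{eq:assign} yields
\[
\Phi(\bz^{t+1})\le\Phi(\bz^t)-\theta\tau_t+2M\Delta_t+A\sqrt{E'_t}.
\]
Summing and using \eqref{eq:small} gives $\liminf_T\Phi(\bz^T)=-\infty$, which is impossible since $\Phi\ge0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:cons}]
We have $\bx^t=\bz^t+P\bx^t$, so Lemmas~\ref{lm:stable} and~\ref{lm:point} give part 1, with $\bx^\star=\bz^\star$. If $C\notin U_{\bx^\star}$, then $F_C>\Phi$ in a neighbourhood of $\bx^\star$. There are finitely many clusterings, so part 2 follows. Part 3 is Lemma~\ref{lm:smooth} or Lemma~\ref{lm:nonsmooth}.
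\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $w=1/36$. Each user holds the samples $(\pm3,0)$, $(\pm5,0)$ and $(0,1)$ with weight $2w$ each, and $(\pm5,-1)$ with weight $w$ each. Write the centers of a user as $(-4+p_1,q_1)$ and $(4-p_2,q_2)$. When all $|p_k|,|q_k|<1/2$, only the sample $(0,1)$ can change its cluster. Up to an additive constant, the local cost under the best assignment is then
\[
w\big(4|q_1|+4|q_2|-|p_1+q_1-p_2-q_2|\big).
\]
In the coordinates $(p_1,q_1,p_2,q_2)$, let $\mathbf v=(-1,3,1,-3)$. At $\pm a\mathbf v$ with $0<a<1/6$, the best assignment is unique, the losses of the assigned samples are differentiable, and the gradient is $\pm w\mathbf v$.

Put $a_t=w\sum_{j\ge0}(-1)^j\tau_{t+j}$. Then $a_t+a_{t+1}=w\tau_t$. Also $0<a_t<w\tau_t<1/6$, because $\tau_t<2/\lmax=2/3$. Start all users at $a_0\mathbf v$. They remain in consensus, and by induction they are at $(-1)^ta_t\mathbf v$ in round $t$. So they converge to the origin of these coordinates.

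At the limit, the derivative of a user's cost in $p_1$ is $-w$ if it assigns $(0,1)$ to the first center, and $+w$ otherwise. The penalty has zero gradient there, so the limit is not a fixed point in the fixed regime. A sum of three numbers $\pm w$ is nonzero, so it is not a consensus fixed point either.
\end{proof}

\subsection{Proofs from Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Part 1 follows from Lemmas~\ref{lm:errors} and~\ref{lm:point}, since $|\Phi(\bx^t)-\Phi(\bz^t)|\le M\Delta_t$.

For part 2, note that $e_t/B_t=\alpha_th_t$, and put $k_t=1-(1-\nu\alpha_t)^{B_t}\ge\nu'\mu_t$. Iterating \eqref{eq:P} gives $Q_{t+1}\le(1-k_t)Q_t+c_2k_th_t$ for a constant $c_2$. If $t$ is large, $A\ge2c_2$ and $Q_t\le Ah_t$, then $Q_{t+1}\le A(1-k_t/2)h_t\le Ah_{t+1}$. The claim follows by induction.

For part 3, call $C$ \emph{full} if $\bigcup_iC_i(k)\ne\emptyset$ for all $k$. For full $C$, the function $F_C$ is strongly convex on $\Z$. This is immediate in the growing regime. In the fixed regime it holds because the quadratic form $\sum_{i,k}\sum_{r\in C_i(k)}w_{i,r}\|x_i(k)\|^2+\langle\bx,\bL\bx\rangle$ is positive definite, by Assumption~\ref{as:graph}. Let $\vartheta>0$ be a common modulus of strong convexity. On the event in the statement, Lemma~\ref{lm:value} shows that $\bx^\star$ is the unique minimizer on $\Z$ of $\max_{C\in S}F_C$ for some set $S$ of full clusterings. So $\bx^\star$ lies in a finite deterministic set. It suffices to fix a point $\bar\bz$ of that set and to work on the part of the event where $\bx^\star=\bar\bz$.

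For large $t$, apply \eqref{eq:s3} at $\bw=(\bz^t+\bar\bz)/2$. Strong convexity and $F_{C^{t+1}}(\bar\bz)=v^\star$ give
\[
\langle\bg^t,\bz^t-\bar\bz\rangle\ge\tfrac\vartheta4\|\bz^t-\bar\bz\|^2-D_t-2\eps_t .
\]
Put $Y_t=\omega_t\|\bz^t-\bar\bz\|^2$ and $N_t=2\omega_{t+1}\langle\bn^t,\bz^t-\bar\bz\rangle$. For large $t$ we have $\omega_{t+1}(1-\vartheta\tau_t/2)\le\omega_t$, so
\[
Y_{t+1}\le Y_t+N_t+\pi'_t,\qquad\pi'_t=\omega_{t+1}\big(2\tau_tD_t+4\tau_t\eps_t+\|\bn^t-\tau_t\bg^t\|^2\big).
\]
Here $\sum_t\pi'_t<\infty$ by \eqref{eq:budget} and Lemma~\ref{lm:under}. By concavity of the logarithm,
\[
\log(1+Y_{t+1})\le\log(1+Y_t)+\frac{N_t}{1+Y_t}+\pi'_t .
\]
Since $\bar\bz$ is deterministic, the terms $N_t/(1+Y_t)$ are martingale differences on the whole probability space. Their squares are at most $c\,\omega_t\|\bn^t\|^2$, so their series converges a.s.\ by Lemma~\ref{lm:errors}. Hence $Y_t$ is bounded. By the same lemma, $\omega_t\|P\bx^t\|^2$ is bounded, and therefore so is $\omega_t\|\bx^t-\bx^\star\|^2$.
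\end{proof}

\end{document}
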